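# Prescribed global stabilization of Hopfield networks with positive semidefinite weights: An asymptotically sharp rate for linear delayed control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tamekue, Boussaada and Trabelsi stabilize the neuron $\dot y=-\nu y+\mu\tanh y+I$ locally, using a proportional-derivative (PD) controller with delay $\tau$, at rates approaching $\gamma_*=\nu-\mu+2/\tau$. We study how far this can be improved when stability must be global and one linear time-invariant controller, copied at every neuron, must serve a whole class of networks. These networks have leak $\nu$, symmetric weights with spectrum in $[0,\mu]$, and activations, such as tanh and ReLU, for which $\sigma(x)/x$ lies in $[0,1]$ and does not increase away from zero. Adding one delayed term to the PD law achieves every positive rate below $\gamma_*$ globally, in all these networks. Conversely, let $\varepsilon>0$ and let $\mu\tau$ be large. Every such controller with dead time $\tau$, of any order and any finite memory, fails to achieve the rate $\gamma_*+\varepsilon/\tau$ on some network of linear and ReLU neurons, whose size is bounded in terms of $\varepsilon$. Linear networks alone do not give this bound.

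## 1. Introduction

We consider the controlled Hopfield network [2]
$$\dot y(t)=-\nu y(t)+W\sigma(y(t))+I(t),\qquad y(t)\in\mathbb R^n, \tag{1.1}$$
where $\nu>0$ is the leak, $W$ is symmetric with spectrum in $[0,\mu]$, and $\sigma$ acts componentwise. The input $I$ may only use measurements that are at least $\tau$ time units old. Our question is which exponential decay rates a linear feedback can guarantee for all initial conditions.

For $n=1$, $W=\mu$ and $\sigma=\tanh$, Tamekue, Boussaada and Trabelsi [1] apply the delayed PD law $I(t)=-k_py(t-\tau)-k_d\dot y(t-\tau)$. Building on [3], they assign three real roots to the linearized equation and show that the largest is dominant. The resulting local rates have supremum
$$\gamma_*:=a+\frac2\tau,\qquad a:=\nu-\mu, \tag{1.2}$$
which corresponds to the triple root studied in [4]; see Section 4.1. They leave open both global stability with a prescribed rate and the treatment of larger networks.

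For the local problem, $\gamma_*$ is only a limitation of the PD structure, since a predictor assigns any rate to a known linearization [5]. Limitations that hold for all linear controllers are known when the delay is uncertain [6], or when a real parameter of a linear plant is uncertain [7]. Here the delay is known and the plant is nonlinear.

A standard tool for global stability is the class of Zames–Falb multipliers [8]. Their phase is known to be restricted on frequency intervals [9] and at harmonics [10], and they have recently been used to design optimization algorithms with delayed gradients [14]. In discrete time, duality turns the absence of a multiplier into a destabilizing nonlinearity, under a phase condition [11] or after an increase of dimension [12]. The absence of a multiplier does not imply instability in general [13]. To our knowledge, these works do not determine the best rate over all linear controllers for (1.1).

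This paper makes three contributions, for the networks and controllers defined in Section 2. First, for $0\le\gamma<\gamma_*$, the law
$$I(t)=e^{-\gamma\tau}\big(I(t-\tau)-2\dot y(t-\tau)-2\gamma y(t-\tau)\big) \tag{1.3}$$
gives the global bound $O((1+t)e^{-\gamma t})$, uniformly in the network. When $W$ is invertible, as for the neuron of [1], the bound is $O(e^{-\gamma t})$.

Second, and this is the main result, no linear time-invariant controller that is common to all neurons and all networks guarantees more than $a+(2+o(1))/\tau$ as $\mu\tau\to\infty$. The obstruction is either a single linear neuron or a rotating wave in a network of linear and ReLU neurons.

Third, linear networks alone would allow a constant strictly larger than $2$, so the sharp constant is a nonlinear effect.

Section 2 gives the definitions and two classical facts. Section 3 proves the main results, and Section 4 applies them to the neuron of [1] and to admissible delays.

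## 2. Problem settings and prerequisites

An *activation* is a Lipschitz function $\sigma_i:\mathbb R\to\mathbb R$ with $\sigma_i(0)=0$ such that $\sigma_i(x)/x$ belongs to $[0,1]$ and is nonincreasing in $|x|$ on each half-line. Examples are $\tanh x$, the identity, and the ReLU $x_+=\max(x,0)$. For $\nu,\mu>0$, let $\mathcal N(\nu,\mu)$ be the set of all networks (1.1), of any size, in which $W$ is real symmetric with spectrum in $[0,\mu]$ and each neuron has its own activation.

A *linear controller with dead time* $\tau$ is a relation
$$p*I_i=-q*y_i\qquad(i=1,\dots,n), \tag{2.1}$$
where $p\neq0$ and $q$ are real distributions of compact support. The quotient $C=\hat q/\hat p$ of their Laplace transforms must satisfy, for some $c>0$,
$$|C(s)|\le c|s|^ce^{-\tau\Re s}\qquad(\Re s\ge c). \tag{2.2}$$
This covers delayed P, PD and PID laws, finite-dimensional compensators, multiple and distributed delays, predictors, and (1.3). The controller may depend on $\nu,\mu,\tau$, but not on the member of $\mathcal N(\nu,\mu)$.

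A *mode of rate* $\gamma\in\mathbb R$ is a solution $(y,I)\in H^1_{\rm loc}\times L^2_{\rm loc}$ of (1.1) and (2.1) on $\mathbb R$ such that $e^{\gamma t}y(t)$ is periodic and not identically zero. Such a mode excludes every decay rate larger than $\gamma$.

We measure phases with the Fejér kernel. For bounded measurable $\theta$, set
$$K(\omega)=\frac{2-2\cos\omega}{\omega^2},\qquad J[\theta]=-\frac1{2\pi}\int_{\mathbb R}K'(\omega)\theta(\omega)\,d\omega .$$
Since $K$ is the Fourier transform of $(1-|x|)_+$, integration by parts gives
$$J[\omega\mapsto\sin\omega x]=x(1-|x|)_+ . \tag{2.3}$$
We also use the increasing function
$$\Psi(x)=\int_0^1(1-t)e^{xt}\,dt=\frac{e^x-1-x}{x^2}.$$

The first lemma amounts to the known value of the second du Bois-Reymond constant [17].

**Lemma 2.1.** *One has $|J[\theta]|\le\dfrac{e^2-5}{2\pi}\|\theta\|_\infty$.*

*Proof.* Let $x_k$ be the positive roots of $\tan x=x$. On $[0,\infty)$, the function $K$ falls from $1$ to $0$ and then has successive bumps of height $K(2x_k)=1/(1+x_k^2)$. The logarithmic derivative at $u=1$ of the classical product
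$$u\cosh u-\sinh u=\frac{u^3}3\prod_k\Big(1+\frac{u^2}{x_k^2}\Big)$$
gives $(e^2-1)/2=3+2\sum_k(1+x_k^2)^{-1}$. Hence $\int_{\mathbb R}|K'|=2+4\sum_k(1+x_k^2)^{-1}=e^2-5$. ∎

The second lemma uses the cyclic-shift argument of fluctuation theory [18, 19].

**Lemma 2.2.** *Let $S_n$ be a real random walk with independent, identically distributed steps and $S_0=0$. Then*
$$\sum_{n\ge1}\frac1n\,\mathbb E\big[(S_n)_+(1-S_n)_+\big]\le\frac12 .$$

*Proof.* Let $D_n=(S_n-\max_{0\le j<n}S_j)_+$. We claim that the values of $D_n$ over the $n$ cyclic shifts of the first $n$ steps add up to $(S_n)_+$. This is clear if $S_n\le0$.

If $S_n>0$, extend these steps periodically in both directions. Let $s_j$ be their partial sums and $\bar s_j=\max_{i\le j}s_i$. Then $\bar s_{j-1}=\max_{j-n\le i<j}s_i$, so $\bar s_j-\bar s_{j-1}$ is the value of $D_n$ for the shift ending at $j$. The sum over $j=1,\dots,n$ is $\bar s_n-\bar s_0=S_n$, which proves the claim.

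The series therefore equals $\mathbb E\sum_nD_n(1-S_n)_+$. The intervals $(S_n-D_n,S_n]$ are disjoint subsets of $(0,\infty)$, and $(1-x)_+$ is nonincreasing. So the inner sum is at most $\int_0^1(1-x)\,dx$. ∎

## 3. Main results

Section 3.1 analyzes the controller (1.3). Section 3.2 states the converse, whose proof occupies Sections 3.2–3.4. Section 3.5 shows that this proof needs nonlinear networks.

### 3.1. Achieving every rate below $\gamma_*$

For initial data in $H^1(-\tau,0)\times L^2(-\tau,0)$, the method of steps gives a unique solution of (1.1), (1.3) for all $t\ge0$. Write
$$\|(y,I)\|_t^2=|y(t)|^2+\int_{t-\tau}^t\big(|\dot y|^2+|I|^2\big).$$

**Theorem 3.1 (Global stabilization).** *Let $0\le\gamma<\gamma_*$. There is $k=k(\nu,\mu,\tau,\gamma)$ such that, for every network in $\mathcal N(\nu,\mu)$, every solution of (1.1), (1.3) satisfies*
$$\|(y,I)\|_t\le k(1+t)e^{-\gamma t}\|(y,I)\|_0\qquad(t\ge0).$$
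*If $W$ is invertible, the factor $1+t$ can be omitted, with $k$ depending also on the smallest eigenvalue of $W$.*

Feeding back a delayed input together with a delayed derivative is an idea from time delay control [16]. The proof combines a Lur'e–Postnikov energy with a wave variable, as used in teleoperation [15].

*Proof.* Set $z=e^{\gamma t}y$, $u=e^{\gamma t}I$, and
$$U(t,z)=e^{2\gamma t}\sum_i\int_0^{e^{-\gamma t}z_i}\sigma_i(r)\,dr .$$
Every activation satisfies $0\le x\sigma_i(x)\le2\int_0^x\sigma_i\le x^2$. It follows that $0\le U\le|z|^2/2$, $|\nabla U|\le|z|$ and $\partial_tU\ge0$. The closed loop becomes
$$\dot z=(\gamma-\nu)z+W\nabla U(t,z)+u,\qquad u(t)=u(t-\tau)-2\dot z(t-\tau). \tag{3.1}$$
Let $B=W^{1/2}$. Given $h\in H^1_{\rm loc}$, consider the auxiliary system
$$\dot x=(\gamma-\nu)x+B\nabla U(t,h+Bx)+v,\qquad v(t)=v(t-\tau)-2\dot x(t-\tau). \tag{3.2}$$
Put $\psi=2\dot x-v$ and $\mathcal S(t)=\frac14\int_{t-\tau}^t|\psi|^2$. For $t>0$,
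$$v(t)=-\psi(t-\tau),\qquad 2\dot x(t)=\psi(t)-\psi(t-\tau). \tag{3.3}$$
Thus $\dot{\mathcal S}=\langle\dot x,\dot x-v\rangle$, and $x_c:=x(t)-\frac12\int_{t-\tau}^t\psi$ is constant. By Cauchy–Schwarz, $|x-x_c|^2\le\tau\mathcal S$.

Define $\mathcal E=\mathcal S-\frac{\gamma-\nu}2|x|^2-U(t,h+Bx)$. Then
$$\dot{\mathcal E}=-\partial_tU-\langle\nabla U,\dot h\rangle\le|h+Bx|\,|\dot h| . \tag{3.4}$$
Since $U\le\frac12(|h|+\sqrt\mu|x|)^2$ and $\gamma-\nu+\mu<2/\tau$, Young's inequality gives
$$\mathcal E\ge c_1(\mathcal S+|x|^2)-c_2(|x_c|^2+|h|^2), \tag{3.5}$$
with positive constants depending only on $\nu,\mu,\tau,\gamma$. By (3.3), bounds on $\mathcal S+|x|^2$ and on the initial data give bounds on $\|(x,v)\|_t$.

If $W$ is invertible, take $h=0$ and $(x,v)=(B^{-1}z,B^{-1}u)$. If $W=0$, take $h=0$ and $(x,v)=(z,u)$. In both cases $\mathcal E$ is nonincreasing, which proves the estimate without the factor $1+t$.

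In general, let $(h,u^0)$ solve (3.1) with $W=0$ and the given initial data, and let $(x,v)$ solve (3.2) with zero initial data. By uniqueness, $(z,u)=(h+Bx,u^0+Bv)$. With $\varrho=\|(y,I)\|_0$, the case $W=0$ yields
$$\|(h,u^0)\|_t\le c_3\varrho,\qquad\int_0^t|\dot h|\le c_3\varrho(1+t).$$
Let $X^2=\max_{[0,t]}(\mathcal S+|x|^2)$. Since $x_c=0$ and $\mathcal E(0)\le0$, (3.4) and (3.5) give $X^2\le c_4\varrho(\varrho+X)(1+t)$. Hence $X\le c_5\varrho(1+t)$. ∎

**Remark 3.2.** For the neuron of [1], the linearization of (1.1), (1.3) has characteristic function $s+a+e^{-\tau(s+\gamma)}(s+2\gamma-a)$. It belongs to the family studied in [1], and at $\gamma=\gamma_*$ it has a triple root at $-\gamma_*$. Its other roots are then $-\gamma_*\pm2ix_k/\tau$ [4], with the same $x_k$ as in Lemma 2.1.

### 3.2. Computing the phase imposed by the dead time

**Theorem 3.3 (Asymptotic optimality).** *For every $\varepsilon>0$ there is an integer $n_\varepsilon$ with the following property. Let $\nu,\mu,\tau>0$ with $\mu\tau\ge n_\varepsilon$, and take any linear controller with dead time $\tau$. Then some network in $\mathcal N(\nu,\mu)$ with at most $n_\varepsilon$ neurons, each linear or ReLU, has a mode of rate less than $\gamma_*+\varepsilon/\tau$.*

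Rescaling time replaces $(\nu,\mu,W,C(s))$ by $(\tau\nu,\tau\mu,\tau W,\tau C(s/\tau))$. We therefore take $\tau=1$ for the rest of Section 3. As in [7], an interval of possible weights forces a transfer function to omit a slit.

**Lemma 3.4.** *Let $\xi,\delta>0$ and $\gamma=a+\xi$. Assume that $s+\nu-w+C(s)$ has no zero in $\Re s>-\gamma-\delta$, for every $w\in[0,\mu]$. Set*
$$G(s)=\frac1{s-\xi+C(s-\gamma)},\qquad Y=G+\frac1\mu,\qquad Y_0(s)=\frac1{s-\xi}+\frac1\mu .$$
*Then $Y$ is holomorphic in $\Re s>-\delta$ and omits $(-\infty,0]$ there. Moreover, with principal branches:*

1. *$|\log Y-\log Y_0|\le4e^{\xi+1-\Re s}$ for $\Re s\ge\xi+1$.*
2. *$|Y(s)|\le c(\xi,\delta)\big((1+|s|)^{-1}+\mu^{-1}\big)$ for $\Re s\ge-\delta/2$.*
3. *$J[-\arg Y(i\,\cdot)]=\Psi(\xi)-\Psi(\xi-\mu)$.*

*Proof.* The hypothesis says that the meromorphic function $1/G$ omits $[-\mu,0]$ in $\Re s>-\delta$. This gives the first assertion. The Schwarz–Pick lemma applied to $\sqrt Y$, which has positive real part, yields
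$$|Y'/Y|\le2/(\Re s+\delta). \tag{3.6}$$

Let $E=\log Y-\log Y_0$ on $\Re s\ge\xi+1$. There $|E'|\le4$. By (2.2), $E=O(|s|^ce^{-\Re s})$ as $s\to\infty$ with $|\Im s|\le1$. Cauchy's estimate then gives $E'(x)=O(x^ce^{-x})$ on the real axis.

For $0<\kappa<1$, the function $e^{\kappa(s-\xi-1)}E'(s)$ has exponential type and is bounded on the boundaries of the two quadrants $\{\Re s\ge\xi+1,\ \pm\Im s\ge0\}$. By the Phragmén–Lindelöf principle it is bounded in both. It is therefore bounded by $4$ in the half-plane. Letting $\kappa\to1$ gives
$$|E'(s)|\le4e^{\xi+1-\Re s}. \tag{3.7}$$
Since $E\to0$ along the real axis, (3.7) shows that $E\to0$ along every horizontal line. Integration proves (1). Assertion (2) follows from (1) and horizontal integration of (3.6).

For (3), integration by parts gives
$$J[-\arg Y(i\,\cdot)]=-\Re\,\frac1{2\pi i}\int_{\Re s=0}\frac{Y'(s)}{Y(s)}\,\frac{e^s+e^{-s}-2}{s^2}\,ds .$$
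By (3.6) we may move the line to $\Re s=L\ge\xi+1$, where
$$-\frac{Y'}Y=\frac1{s-\xi}-\frac1{s-\xi+\mu}-E'.$$
A term $1/(s-x)$ contributes $\Psi(x)$: close the contour to the left for $e^s$, and to the right for $e^{-s}-2$. By (3.7), the term $E'$ contributes $O(1/L)$. Let $L\to\infty$. ∎

### 3.3. Bounding the phase of the multipliers

Let $\overline{\mathbb R}=\mathbb R\cup\{\infty\}$ be the one-point compactification. Given $b\in\mathbb R$ and a finite nonnegative measure $\Lambda$ on $\overline{\mathbb R}$, not both zero, define
$$M(\omega)=\Lambda\{\infty\}+ib\omega+\frac{\Lambda\{0\}}2\omega^2+\int_{\mathbb R\setminus\{0\}}\Big(1-e^{i\omega x}+\frac{i\omega x}{1+x^2}\Big)\frac{1+x^2}{x^2}\,\Lambda(dx). \tag{3.8}$$
These functions are continuous and have nonnegative real part. They include the Zames–Falb multipliers for monotone nonlinearities and the Popov multiplier $i\omega$. The latter attains equality in the next lemma.

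**Lemma 3.5.** *The function $M$ is nonzero almost everywhere, and $J[\arg M]\le1/2$.*

*Proof.* If $\Lambda$ is carried by $\{0,\infty\}$, then $M$ is a nonzero polynomial. Otherwise, take $x_1\ne0,\infty$ in the support of $\Lambda$. Then $\Re M(\omega)=0$ forces $\omega x_1\in2\pi\mathbb Z$. This proves the first claim.

By the Lévy–Khintchine theorem [20, Theorem 8.1], for every $t>0$ the function $e^{-tM}$ is the Fourier transform of a nonnegative measure of mass at most one. Hence
$$M_j:=j\big(1-e^{-(M+1/j)/j}\big)=j\big(1-\beta\,\mathbb Ee^{-i\omega X}\big)$$
for some $\beta\in(0,1)$ and some real random variable $X$, both depending on $j$. Let $S_n$ be the random walk with steps distributed as $X$. Expanding the logarithm gives the uniformly convergent series
$$\arg M_j(\omega)=\sum_{n\ge1}\frac{\beta^n}n\,\mathbb E\sin(\omega S_n).$$
By (2.3) and Lemma 2.2, $J[\arg M_j]\le1/2$. Since $M_j\to M$ pointwise, dominated convergence completes the proof. ∎

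The constant $2$ in Theorem 3.3 comes from the identity
$$\frac12+\frac{e^2-5}4=\Psi(2). \tag{3.9}$$

Call a function $G$ on $i\mathbb R$ *supercritical* if it is smooth, omits $(-\infty,0]$, tends to zero at infinity, and satisfies
$$G(-i\omega)=\overline{G(i\omega)},\qquad J[-\arg G(i\,\cdot)]>\Psi(2).$$
For an even nonnegative $r\in C_c^\infty(\mathbb R)$, define the real Schwartz function
$$g_r(x)=-\frac1{2\pi}\int_{\mathbb R}r(\omega)G(i\omega)e^{i\omega x}\,d\omega .$$
For a real Schwartz function $g$, set
$$Qg(x)=\frac{1+x^2}{x^2}\Big(g(0)-g(x)+\frac{xg'(0)}{1+x^2}\Big).$$
It extends continuously to $\overline{\mathbb R}$, with $Qg(0)=-g''(0)/2$ and $Qg(\infty)=g(0)$. The next step is a separation argument in the spirit of [11, 12].

**Lemma 3.6.** *If $G$ is supercritical, there are even nonnegative $r_+,r_-\in C_c^\infty(\mathbb R)$ such that $\min Qg_{r_\pm}>0$ and $\pm g_{r_\pm}'(0)>0$.*

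*Proof.* Suppose this fails for one sign. In $C^0(\overline{\mathbb R})\times\mathbb R$, the convex cone of pairs $(Qg_r,g_r'(0))$ is then disjoint from the open convex cone $\{(u,v):\min u>0,\ \pm v>0\}$. The Hahn–Banach and Riesz theorems give $(\Lambda,b)\neq0$, with $\Lambda\ge0$, such that for all $r$,
$$0\ge\int Qg_r\,d\Lambda+b\,g_r'(0)=-\frac1{2\pi}\int r(\omega)G(i\omega)M(\omega)\,d\omega .$$
Here $M$ is given by (3.8), and the equality is Fubini's theorem.

Consequently $\Re(GM)\ge0$ everywhere. Where $M\ne0$ we have $|\arg G+\arg M|<3\pi/2$, so in fact $|\arg G+\arg M|\le\pi/2$. Lemmas 2.1 and 3.5 and identity (3.9) now give
$$J[-\arg G]=J[\arg M]-J[\arg G+\arg M]\le\Psi(2),$$
which is a contradiction. ∎

### 3.4. Constructing a slowly decaying network

For a $T$-periodic function $f$, write $\omega_k=2\pi k/T$ and $f_k=\frac1T\int_0^Tf(x)e^{-i\omega_kx}dx$. The following proposition provides the profile of a rotating wave. The periodicity of the sequence $(\rho_k)$ will allow the wave to live on a finite ring.

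**Proposition 3.7.** *Let $G$ be supercritical. There are $T,\rho_*,\eta_*>0$ and an integer $N$ with the following property. Suppose that $\tilde G(-i\omega)=\overline{\tilde G(i\omega)}$ and $|\tilde G-G|\le\eta_*$ on $i\mathbb R$. Then there are a real $T$-periodic $f\in H^1_{\rm loc}$ with $f_+\not\equiv0$, and an even $N$-periodic sequence $\rho_k\in[0,\rho_*]$, such that*
$$f_k=-\rho_k\,\tilde G(i\omega_k)\,(f_+)_k\qquad(k\in\mathbb Z). \tag{3.10}$$

*Proof.* **Step 1: profiles with one peak.** Choose a combination $r_0$ of $r_+$ and $r_-$, with positive coefficients, such that $g_{r_0}'(0)=0$. Since $Qg_{r_0}>0$, the function $g_{r_0}$ has a unique global maximum at $0$, which is positive and nondegenerate. Put $r_\alpha=r_0+\alpha r_+$.

Choose $x_0>0$ with $g_{r_0}''<0$ on $[-x_0,x_0]$. Next choose $\alpha_0>0$, then $0<\ell<\min(1,x_0/2)$, and then $m>0$, each sufficiently small. By uniform continuity, the following then holds for $|\alpha|\le\alpha_0$ and every probability density $\lambda$ supported in $[-2\ell,2\ell]$. One has $r_\alpha\ge0$, and $v=g_{r_\alpha}*\lambda$ satisfies:

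- (a) $v''\le-2m$ on $[-x_0,x_0]$;
- (b) $\min_{[-\ell,\ell]}v>\sup_{|x|\ge x_0}v\ge0$;
- (c) $\pm v'\ge m$ on $[-\ell,\ell]$ when $\alpha=\pm\alpha_0$.

Set
$$\eta=\frac{m\ell^2}8,\qquad A=\frac1{\ell\eta},\qquad V=\eta+\max_{|\alpha|\le\alpha_0}\|g_{r_\alpha}\|_\infty .$$
Fix a Lipschitz cutoff $0\le\chi\le1$, equal to $1$ on $[-\ell,\ell]$ and supported in $[-2\ell,2\ell]$. Take $T>2x_0$ so large that the $T$-periodization $v^T$ of every such $v$ satisfies $|v^T-v|\le\eta/2$ on $[-T/2,T/2]$. The $H^1$ norms of the functions $v^T$ over a period have a common bound $B_1$.

**Step 2: a fixed point.** Let $\mathcal K$ consist of the triples $(\lambda,\alpha,c)$ with $\lambda,\alpha$ as above, $\|\lambda\|_{H^1}\le B_2$ and $|c|\le V+\eta$. We also regard $\lambda$ as $T$-periodic. Choose $B_2$ so large that $\mathcal K\neq\emptyset$ and
$$\|A\chi(u-c)_+\|_{H^1}\le B_2\quad\text{whenever }\|u\|_{H^1}\le B_1+1,\ |c|\le V+\eta .$$
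The set $\mathcal K$ is convex and compact in $C^0\times\mathbb R^2$.

Note that $G(0)>0$, and require $\eta_*\le G(0)/2$. Let $N$ be odd and so large that $r_\pm$ vanish for $|\omega|\ge\pi N/T$. Given a triple in $\mathcal K$, define an even $N$-periodic sequence by
$$d_0=r_\alpha(0)+\frac{cT}{\tilde G(0)},\qquad d_k=r_\alpha(\omega_k)\quad(0<|k|<N/2).$$
The numbers $|d_k|$ and $\|r_\alpha\|_\infty$ have a bound $d_*$ independent of the triple, of $N$ and of $\tilde G$. Set
$$u(x)=c-\sum_kd_k\tilde G(i\omega_k)\lambda_ke^{i\omega_kx}.$$
The Fourier coefficients of $v^T$ are $-r_\alpha(\omega_k)G(i\omega_k)\lambda_k$. Since $\lambda_0=1/T$, the constant $c$ cancels in the mean of $u$. Therefore
$$\|u-v^T\|_{H^1}\le d_*B_2\Big(\eta_*+\sup_{|\omega|\ge\pi N/T}|G(i\omega)|\Big).$$
We can thus fix $N$ large and $\eta_*$ small so that, for all triples,
$$\|u\|_{H^1}\le B_1+1,\qquad|u-v|\le\eta\ \text{ on }[-T/2,T/2]. \tag{3.11}$$

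Let $\tilde c$ be the unique number with $A\int\chi(u-\tilde c)_+=1$. Since $|u|\le V$, it lies in $[-V-\eta/2,V]$. Let $\tilde\lambda=A\chi(u-\tilde c)_+$, and let $\tilde\alpha$ be the point of $[-\alpha_0,\alpha_0]$ nearest to $\alpha-u(\ell)+u(-\ell)$. Then $(\tilde\lambda,\tilde\alpha,\tilde c)\in\mathcal K$.

The function $u$ depends continuously on the triple in $L^2$ and is bounded in $H^1$, so it depends continuously in $C^0$. The resulting self-map of $\mathcal K$ is continuous. By Schauder's theorem it has a fixed point $(\lambda,\alpha,c)$.

**Step 3: the cutoff is inactive.** If $u(\ell)>u(-\ell)$, the fixed-point equation forces $\alpha=-\alpha_0$. Then (c) and (3.11) give $u(\ell)-u(-\ell)\le-2m\ell+2\eta<0$, a contradiction. The opposite inequality is excluded in the same way. Hence $u(\ell)=u(-\ell)=:u_*$.

By (a) and (3.11),
$$v(x)\ge u_*-\eta+m(\ell^2-x^2)\qquad(|x|\le\ell).$$
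Thus $u\ge u_*+4\eta$ on $[-\ell/2,\ell/2]$. The normalization gives $1\ge A\ell(u_*+4\eta-c)$, that is, $c\ge u_*+3\eta$.

Also $v(0)>v(\pm\ell)$, so concavity and (b) give $v\le u_*+\eta$ for $|x|\ge\ell$. It follows that $u\le u_*+2\eta<c$ for $\ell\le|x|\le T/2$. Finally, $c>v(\ell)>0$ by (b), so every $d_k$ is nonnegative.

The function $f=A(u-c)$ therefore satisfies $f_+=\lambda$, and (3.10) holds with $\rho_k=Ad_k$ and $\rho_*=Ad_*$. ∎

*Proof of Theorem 3.3.* Suppose the theorem fails for some $\varepsilon$. Then, for each $j$, there are parameters $\nu_j$ and $\mu_j\ge j$ and a controller $C_j$ for which no network of at most $j$ linear or ReLU neurons in $\mathcal N(\nu_j,\mu_j)$ has a mode of rate less than $a_j+2+\varepsilon$. Put
$$\delta=\varepsilon/2,\qquad\xi=2+\delta,\qquad\gamma_j=a_j+\xi .$$

A zero $s_0$ of $s+\nu_j-w+C_j(s)$ gives the linear neuron of weight $w$ the mode $y=\Re e^{s_0t}$, $I=-\Re(C_j(s_0)e^{s_0t})$, of rate $-\Re s_0$. So the hypothesis of Lemma 3.4 holds. Denote the resulting functions by $G_j$ and $Y_j$.

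By assertion (2) and Montel's theorem, a subsequence of $(Y_j)$ converges locally uniformly in $\Re s>-\delta/2$ to a function $G$ with $|G(s)|\le c/(1+|s|)$. By (1), $G(\xi+1)\ne0$, so $G$ is nonconstant. By Hurwitz's theorem it omits $(-\infty,0]$. Dominated convergence in (3) gives
$$J[-\arg G(i\,\cdot)]=\Psi(\xi)>\Psi(2).$$
Hence $G$ is supercritical. By (2), $G_j\to G$ uniformly on $i\mathbb R$ along the subsequence.

Take $T,\rho_*,\eta_*,N$ from Proposition 3.7. Fix $j\ge\max(2N,\rho_*)$ with $|G_j-G|\le\eta_*$ on $i\mathbb R$, and obtain $f$ and $(\rho_k)$ for $\tilde G=G_j$. From now on write $\nu,\mu,\gamma,p,q$ for the data with index $j$.

Let $R$ be the $N\times N$ circulant matrix with eigenvalue $\rho_k$ on the vector $(e^{2\pi ikl/N})_{l=1}^N$. It is real symmetric with spectrum in $[0,\mu]$. Set
$$W=\begin{pmatrix}R&\sqrt{\mu R-R^2}\\ \sqrt{\mu R-R^2}&\mu\,\mathrm{Id}-R\end{pmatrix}.$$
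Then $W$ is symmetric and $W^2=\mu W$. Give the first $N$ neurons the ReLU activation and the other $N$ the identity.

Let $\phi(t)\in\mathbb R^{2N}$ have components $f_+(t+lT/N)$ for $l=1,\dots,N$, followed by zeros. Define a real $T$-periodic $z\in H^1_{\rm loc}$ by its Fourier coefficients
$$z_k=G_j(i\omega_k)W\phi_k .$$
By (3.10), the first $N$ components of $z$ are $-f(t+lT/N)$. Thus $z\not\equiv0$ and $\sigma(z)=z+\phi$. Moreover $Wz=\mu z$.

Put $u=\dot z-\xi z-W\phi$ and $(y,I)=e^{-\gamma t}(z,u)$. The activations are positively homogeneous and $\xi-\gamma=\mu-\nu$, so
$$\dot y=e^{-\gamma t}\big(-\nu z+W(z+\phi)+u\big)=-\nu y+W\sigma(y)+I .$$
The definition of $G_j$ gives the identity of holomorphic functions
$$\hat p(s-\gamma)\big((s-\xi)G_j(s)-1\big)+\hat q(s-\gamma)G_j(s)=0 .$$
At $s=i\omega_k$, it shows that (2.1) holds for each Fourier term of $(y,I)$, hence for their sum in the sense of distributions. We have obtained a mode of rate $a_j+2+\varepsilon/2$ in a network of $2N\le j$ neurons, which is a contradiction. ∎

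### 3.5. Going beyond the constant 2 for linear networks

**Proposition 3.8.** *There is $\xi>2$ with the following property. For all $\nu,\mu>0$, some linear controller with dead time $1$ makes $s+\nu-w+C(s)$ zero-free in $\Re s>-(a+\xi)$ for every $w\in[0,\mu]$.*

*Proof.* Let $\omega_0=5\pi/2$ and $0<\beta<1$, and define
$$\frac1{Z_1(s)}=\frac{1-\beta}s+\frac{\beta s}{s^2+\omega_0^2},\qquad Z_0(s)=\frac{s-\xi}{Z_1(s)} .$$
Then $\Re Z_1>0$ in $\Re s>0$. Let $\mathcal Z$ be the causal convolution operator on $L^2(0,1)$ with transfer function $Z_0$.

At $\xi=2$, the self-adjoint part of $\mathcal Z$ is $(1-\beta)\Pi+\beta\mathcal Y$. Here $\Pi$ is the orthogonal projection onto functions of mean zero, and $\mathcal Y$ is bounded and independent of $\beta$, with
$$\langle\mathcal Y1,1\rangle=\frac{\sin\omega_0}{\omega_0}-\frac{2(1-\cos\omega_0)}{\omega_0^2}>0 .$$
The self-adjoint part is therefore coercive for small $\beta$, and remains so for some $\xi>2$. For these values, $\|(\mathcal Z-1)(\mathcal Z+1)^{-1}\|<1$.

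Let $\Theta_0$ be the Laplace transform of the impulse response of $(Z_0-1)/(Z_0+1)$ truncated to $[0,1]$. Sarason's theorem [21] states that the norm of the corresponding convolution on $L^2(0,1)$ equals the distance from $\Theta_0$ to $e^{-s}H^\infty$. Hence $\|e^s\Theta_0+h\|_{L^\infty(i\mathbb R)}<1$ for some $h\in H^\infty$.

Multiply this sum by $L/(s+L)$, then convolve it along $i\mathbb R$ with $LK(L\omega)/2\pi$. Neither operation increases the norm. As $L\to\infty$, the first term changes by $o(1)$ uniformly, because it is continuous and vanishes at infinity. The second becomes the transform of an $L^2$ function supported in $[0,L]$, which we may replace by its real part. We thus obtain $\Theta=\Theta_0+e^{-s}h$ with $\|\Theta\|_\infty<1$ and a real, compactly supported impulse response.

The function $Z_2=(1+\Theta)/(1-\Theta)$ has positive real part, and $Z_2-Z_0=O(e^{-\Re s})$ for large $\Re s$. So
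$$C(s-a-\xi):=Z_1(s)Z_2(s)-(s-\xi)$$
defines a linear controller with dead time $1$. Since $Z_1Z_2$ omits $(-\infty,0]$ in $\Re s>0$, the claim follows. ∎

## 4. Application to the one-layer neural network and to admissible delays

### 4.1. Making the prescribed rates global

Assigning roots $s_3<s_2<s_1$ as in [1] gives the local rate
$$-s_1=a+\frac{e[s_2,s_3]}{e[s_1,s_2,s_3]},$$
where the brackets are divided differences of $e^{\tau s}$. These increase in each argument, so
$$\tau e[s_2,s_3]=e[s_2,s_2,s_3]+e[s_2,s_3,s_3]<2e[s_1,s_2,s_3].$$
Hence $-s_1<\gamma_*$, and $-s_1\to\gamma_*$ as the roots coalesce.

By Theorem 3.1, the law (1.3) attains every such positive rate globally, with the same delay and without the loss of an $\varepsilon$ in the exponent. This applies in particular to the three examples of [1]:

| $(\nu,\mu)$ | $\tau$ | prescribed rate | $\gamma_*$ |
|---|---|---|---|
| $(2,1)$ | $\ln(3/2)$ | $5$ | $5.93$ |
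| $(1,1)$ | $\ln((1+\sqrt5)/2)$ | $3$ | $4.16$ |
| $(1,2)$ | $\ln(5/4)$ | $7$ | $7.96$ |

In the last example, which is unstable without control, the controller is approximately
$$I(t)=0.21\,I(t-\tau)-0.42\,\dot y(t-\tau)-2.94\,y(t-\tau).$$

### 4.2. Bounding the admissible delay

Theorems 3.1 and 3.3 immediately give the following.

**Corollary 4.1.** *If $(\mu-\nu)\tau<2$, one linear controller with dead time $\tau$ globally exponentially stabilizes every network in $\mathcal N(\nu,\mu)$. If $(\mu-\nu)\tau\ge2+\varepsilon$ and $\mu\tau\ge n_\varepsilon$, every such controller leaves some network in this class with an exponentially growing solution.*

For single tanh neurons there is a slightly weaker but explicit bound, valid for all parameters.

**Corollary 4.2.** *Consider the neurons $\dot y=-\nu y+w\tanh y+I$ with $w\in[0,\mu]$. Suppose one linear controller with dead time $\tau$ leaves none of their linearizations with a characteristic root in $\Re s>-\gamma$. Then $\xi=\tau(\gamma-a)$ satisfies*
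$$\Psi(\xi)-\Psi(\xi-\mu\tau)\le\frac{e^2-5}2 .$$
*In particular, $\xi<3$ if $\mu\tau\ge3$, and $\xi<2.2$ if $\mu\tau\ge120$. Stabilizing all these neurons always requires $(\mu-\nu)\tau<3$.*

*Proof.* For $\xi\le0$ the left side is at most $1/2$. Otherwise, apply Lemma 3.4(3) with $\xi'\in(0,\xi)$ and $\delta=\xi-\xi'$. Use Lemma 2.1 with $|\arg Y|<\pi$, and let $\xi'\to\xi$.

The left side increases with both $\xi$ and $\mu\tau$. The numerical bounds follow from $(e^2-5)/2<1.195$, from $\Psi(3)-\Psi(0)>1.28$, and from
$$\Psi(2.2)-\Psi(-117.8)>\Psi(2.2)-1/117.8>1.195 .$$
For the last claim take $\gamma=0$, and note that $(\mu-\nu)\tau\ge3$ implies $\mu\tau\ge3$. ∎

## 5. Discussion

The rate $\nu-\mu+2/\tau$ arises in [1] as the limit of a particular local design. For the class $\mathcal N(\nu,\mu)$, every positive rate below it can be achieved globally with three delayed terms. As $\mu\tau\to\infty$, no controller of the form (2.1)–(2.2) improves the constant $2$.

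The lower bound has three restrictions. It is asymptotic in $\mu\tau$, and the compactness argument gives no explicit value of $n_\varepsilon$. Its sharp form uses linear and ReLU neurons; for tanh alone we only place the asymptotic constant between $2$ and $2.2$. Finally, it concerns one time-invariant controller shared by a class of networks, so it does not limit time-varying controllers, nonlinear controllers, or designs for one known network. Whether a linear time-invariant controller can globally stabilize a given tanh neuron for every delay is not settled here. Neither is the case of indefinite or nonsymmetric weights.
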